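\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\renyi}{R\'enyi}

\begin{document}
\title{Sharp Closed-Form Bounds on \renyi\ Differential Privacy\\ of the Sampled Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sampled Gaussian Mechanism (SGM), with sampling rate $q$ and noise $\sigma$, is the basic step of private stochastic gradient descent. Mironov, Talwar, and Zhang bounded its \renyi\ differential privacy by $2q^2\alpha/\sigma^2$, assuming that $q\le\frac15$, $\sigma\ge4$, and the order $\alpha$ satisfies two implicit conditions.

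We prove a closed-form bound for all $\alpha>1$, $\sigma>0$, and $q<\frac12$, which is at most $0.73\,q^2\alpha/\sigma^2$ wherever theirs applies. We show that quadratic amplification ends at the order $2\sigma^2\ln\frac{1-q}{q}-1$, where even the additive constant is optimal as $q\to0$. Finally, we give a two-term elementary formula that is within an absolute constant factor of the true privacy parameter for all $\alpha\ge2$. Its relative error vanishes as $q\to0$, uniformly over all $\alpha\ge3$ and all $\sigma>0$.
\end{abstract}

\section{Introduction and Definitions}

Running a differentially private algorithm~\cite{DMNS} on a random sample of its input strengthens its guarantee~\cite{KLNRS}. The best-known instance is the Sampled Gaussian mechanism (SGM), which Abadi et al.~\cite{DP-DL} used to train neural networks. Since training calls the mechanism many times, its privacy is often measured by \renyi\ differential privacy (RDP)~\cite{RDP}, which adds up under composition.

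The RDP of SGM can be computed numerically for any given parameters. Proofs of privacy--utility trade-offs need a formula instead, and a standard one is due to Mironov, Talwar, and Zhang~\cite[Theorem 11]{MTZ}. That formula loses a factor of about four, excludes moderate noise, and covers only an initial segment of the RDP curve. This paper addresses all three limitations. We begin with the definitions.

\begin{defi}[\renyi\ divergence and RDP]
For densities $\mu,\nu$ and $\alpha>1$, let $\mathrm{D}_\alpha(\mu\|\nu)\eqdef\frac1{\alpha-1}\ln\int\mu^\alpha\nu^{1-\alpha}$. Two datasets are \emph{adjacent} if one is the other with a single record added. A mechanism $\mathcal M$ is $(\alpha,\eps)$-RDP if $\mathrm{D}_\alpha(\mathcal M(S)\|\mathcal M(S'))\le\eps$ for all adjacent $S,S'$.
\end{defi}

\begin{defi}[SGM]
Let $f$ map datasets to $\R^d$. On input $S$, the mechanism keeps each record independently with probability $q$, applies $f$ to the kept records, and adds noise $\calN(0,\sigma^2\mathbb I^d)$. We write $\eps(\alpha)$ for the least $\eps$ such that this mechanism is $(\alpha,\eps)$-RDP for every $f$ of $\ell_2$-sensitivity 1.
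\end{defi}

Earlier results on $\eps(\alpha)$ fall into three groups (Table~\ref{tab}). \emph{Exact expressions} are binomial sums for integer orders~\cite{DP-DL,ZW} and infinite series for fractional ones~\cite{MTZ}. \emph{Expansions in $q$} start with Abadi et al.~\cite{DP-DL}. Birrell et al.~\cite{BEBP} give a Taylor bound with the correct leading term $\frac12q^2\alpha(e^{1/\sigma^2}-1)$, whose remainder is a sum of length growing with $\alpha$. \emph{Closed-form bounds}~\cite{tCDP,MTZ,Steinke} lose a constant factor and stop at orders of about $\frac12\sigma^2\ln\frac1q$ or earlier. It has been known since~\cite{WBK,ZW} that amplification breaks down abruptly at some larger order. We are not aware of a closed-form estimate that remains tight across this transition.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Conditions & Result\\ \midrule
\cite{DP-DL,ZW}; \cite{MTZ} & integer $\alpha$; real $\alpha$ & exact sum; exact series\\
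Birrell et al.~\cite{BEBP} & $q<1$ & Taylor polynomial and remainder sum\\
Bun et al.~\cite{tCDP} & $q\le\frac1{10}$, $\sigma^2\ge5$, $\alpha\le\frac12\sigma^2\ln\frac1q$ & $6q^2\alpha/\sigma^2$ (fixed-size sample)\\[2pt]
Mironov et al.~\cite{MTZ} & $q\le\frac15$, $\sigma\ge4$, $\alpha\le\frac12\sigma^2\Lambda-2\ln\sigma$, $(\dagger)$ & $2q^2\alpha/\sigma^2$\\[2pt]
Steinke~\cite{Steinke} & $\alpha\le\frac12\sigma^2\ln\frac1q$, $(\dagger)$ & $O(q^2\alpha/\sigma^2)$ (any zCDP mechanism)\\ \midrule
Theorem~\ref{thm:main} & $q<\frac12$ & closed form; equals (\ref{eq:intro}) for $\alpha\le\alpha_*$\\[2pt]
Theorem~\ref{thm:tight} & $q<\frac12$, $\alpha\ge2$ & $\frac1{10}\hat\eps(\alpha)\le\eps(\alpha)\le18\hat\eps(\alpha)$\\[2pt]
Theorem~\ref{thm:asymp} & $q<\frac12$, $\alpha\ge3$ & $\eps(\alpha)=(1+O(q^{c}))\,\hat\eps(\alpha)$\\
\bottomrule
\end{tabular}
\caption{\small Bounds on the RDP of SGM. Here $\Lambda=\ln(1+\frac1{q(\alpha-1)})$, the mark $(\dagger)$ stands for further conditions, and $c>0$ is an absolute constant.}\label{tab}
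\end{table}

Our results are organized around the order $\alpha_*\eqdef2\sigma^2\ln\frac{1-q}q-1$. For $1<\alpha\le\alpha_*$ and any $\sigma>0$, our main bound reads
\begin{equation}\label{eq:intro}
\eps(\alpha)\le\frac{q^2\alpha\,(e^{1/\sigma^2}-1)}{2}\cdot\Bigl(1-\frac78\cdot\frac{\alpha+1}{\alpha_*+1}\Bigr)^{-1},
\end{equation}
and one more term extends it to all orders. For example, when $q=0.01$ and $\sigma=4$, the conditions of~\cite{MTZ} force $\alpha<15$, whereas $\alpha_*>146$. Neither the leading coefficient nor the threshold $\alpha_*$ can be improved (Corollary~\ref{cor:sharp}). On both sides of the threshold, the curve is described by
\begin{equation}\label{eq:hat}
\hat\eps(\alpha)\eqdef\frac\alpha2\min\bigl\{q^2(e^{1/\sigma^2}-1),\,q\bigr\}+\frac1{\alpha-1}\ln\Bigl(1+\Bigl(\frac q{1-q}\Bigr)^{\alpha}\Bigl(e^{\frac{\alpha(\alpha-1)}{2\sigma^2}}-1\Bigr)\Bigr).
\end{equation}

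\section{Reducing to a Derivative in the Noise}

Let $0<q<1$ and $Z\sim\calN(0,1)$. For $u\ge0$ and real $\alpha$ define
\[
L_u\eqdef e^{\sqrt uZ-u/2},\qquad X_u\eqdef1-q+qL_u,\qquad A_\alpha(u)\eqdef\E X_u^\alpha .
\]
Throughout the paper,
\[
t\eqdef\frac1{\sigma^2},\qquad N\eqdef\frac{\alpha(\alpha-1)}2,\qquad\gamma\eqdef\alpha-2 .
\]
The variable $X_t$ is the likelihood ratio of $(1-q)\calN(0,\sigma^2)+q\calN(1,\sigma^2)$ to $\calN(0,\sigma^2)$, evaluated at a sample from the latter. The only result on privacy that we import says that this pair is the worst case.

\begin{thm}[{\cite[Theorem 4 and Corollary 7]{MTZ}}]\label{thm:red}
For $\alpha>1$, SGM applied to a function of $\ell_2$-sensitivity 1 is $(\alpha,\frac1{\alpha-1}\ln A_\alpha(t))$-RDP.
\end{thm}

The function that reports whether a given record is present attains this bound, so $\eps(\alpha)=\frac1{\alpha-1}\ln A_\alpha(t)$.

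A direct estimate of $A_\alpha$ has to cope with cancellation, because $A_\alpha-1$ may be tiny. We avoid this by differentiating in $u$, as is classically done for relative entropy in Gaussian channels (see, e.g.,~\cite{GSV}).

\begin{lem}\label{lem:heat}
For every real $\alpha$,
\begin{equation}\label{eq:heat}
A_\alpha'(u)=Nq^2\,\E[L_u^2X_u^\gamma]=Nq^2e^u\,\E(1-q+qe^{2u}L_u)^\gamma .
\end{equation}
If $\alpha\ge2$, then also $A_\alpha''\le NA_\alpha'$.
\end{lem}
\begin{proof}
The variable $L_u$ has the law of a driftless geometric Brownian motion at time $u$. By It\^o's formula, $\frac{\mathrm d}{\mathrm du}\E F(L_u)=\frac12\E[L_u^2F''(L_u)]$ for smooth $F$ with polynomially bounded derivatives. Taking $F(w)=(1-q+qw)^\alpha$ gives the first equality, and shifting $Z$ by $2\sqrt u$ gives the second.

Now take $F(w)=w^2(1-q+qw)^\gamma$. With $P_u\eqdef qL_u/X_u\in[0,1]$, we get
\[
A_\alpha''(u)=Nq^2\,\E\bigl[L_u^2X_u^\gamma\bigl(1+2\gamma P_u+\tfrac12\gamma(\gamma-1)P_u^2\bigr)\bigr].
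\]
For $\gamma\ge0$ the quadratic in $P_u$ is non-decreasing on $[0,1]$, and its value at 1 is $N$.
\end{proof}

\section{RDP Analysis at All Orders}

Section~\ref{ss:sym} establishes a monotonicity property and a symmetry. Section~\ref{ss:closed} uses them to prove the closed-form bound, and Section~\ref{ss:tight} shows that (\ref{eq:hat}) is tight. We write $\Phi$ for the standard normal distribution function, and set
\[
x\eqdef\frac q{1-q},\qquad\ell\eqdef\ln\frac1x,\qquad m(y)\eqdef\ln(1+e^y).
\]
Thus $m(-\ell)=-\ln(1-q)$ and $m'(-\ell)=q$. Moreover, $m''(y)=1/(4\cosh^2(y/2))\le m'(y)\le e^y$.

\subsection{Monotonicity and Symmetry}\label{ss:sym}

\begin{lem}\label{lem:mono}
The ratio $\eps(\alpha)/\alpha$ is non-decreasing in $\alpha>1$, and equals $\frac12\ln(1+q^2(e^t-1))$ at $\alpha=2$. For all $\alpha>1$,
\begin{equation}\label{eq:lower}
\eps(\alpha)\ge\frac{q^2\alpha}2\max\Bigl\{t,\ \frac{e^t-1}{1+qe^{2t}}\Bigr\}.
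\end{equation}
\end{lem}
\begin{proof}
Let $\E_\alpha$ denote expectation after reweighting by $X_u^\alpha/A_\alpha(u)$. By (\ref{eq:heat}),
\begin{equation}\label{eq:logder}
(\ln A_\alpha)'(u)=N\,\E_\alpha P_u^2,\qquad\text{and hence}\qquad\frac{\eps(\alpha)}\alpha=\frac12\int_0^t\E_\alpha P_u^2\ud u .
\end{equation}
The derivative of $\E_\alpha P_u^2$ in $\alpha$ is the covariance of $P_u^2$ and $\ln X_u$ under $\E_\alpha$. It is non-negative because both are increasing functions of $L_u$. The value at $\alpha=2$ follows from $\E L_t=1$ and $\E L_t^2=e^t$.

For (\ref{eq:lower}), use $\E_\alpha P_u^2\ge\E_1P_u^2$ and apply Jensen's inequality in two ways. First, $\E_1P_u^2\ge(\E_1P_u)^2=q^2$. Second, $\E_1P_u^2=q^2e^u\,\E(1-q+qe^{2u}L_u)^{-1}\ge q^2e^u/(1+qe^{2t})$.
\end{proof}

For $q\ge\frac12$, inequality (\ref{eq:lower}) shows that the bound $\alpha t/2$, which holds without sampling, is within a factor of 4 of the truth. From now on we assume $q<\frac12$, so that $\ell>0$.

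For $\beta\ge0$ and $Y\sim\calN(\xi,u)$, with $u>0$ understood from context, let
\[
V_\beta(\xi)\eqdef\E(1+e^Y)^\beta,\qquad J_\beta(\xi)\eqdef\E\bigl[(1+e^Y)^\beta\,\mathbf 1_{Y\le0}\bigr].
\]
The next lemma lets us confine attention to the half-line $Y\le0$.

\begin{lem}\label{lem:reflect}
Let $k=\xi+\beta u/2$ and $\bar\xi=-\xi-\beta u$. Then
\[
V_\beta(\xi)=J_\beta(\xi)+e^{\beta k}J_\beta(\bar\xi)=e^{\beta k}V_\beta(\bar\xi).
\]
If $k\le0$, then $J_\beta(\xi)\ge\Phi(|k|/\sqrt u)\,V_\beta(\xi)$. If $k\ge0$, then $J_\beta(\xi)\le\frac12V_\beta(\xi)$.
\end{lem}
\begin{proof}
Let $\varphi_\xi$ be the density of $\calN(\xi,u)$. Completing the square gives
\[
\varphi_\xi(y)(1+e^y)^\beta=e^{\beta k/2-\beta^2u/8}\,\varphi_k(y)\,\bigl(2\cosh\tfrac y2\bigr)^\beta .
\]
Replacing $\xi$ by $\bar\xi$ replaces $k$ by $-k$, so the substitution $y\mapsto-y$ proves the identities.

Let $k\le0$ and $Y\sim\calN(k,u)$. Both $\Pr[Y\le0\mid|Y|]=1/(1+e^{2k|Y|/u})$ and $\cosh^\beta(Y/2)$ are non-decreasing in $|Y|$, and so are non-negatively correlated. Therefore $J_\beta(\xi)/V_\beta(\xi)\ge\Pr[Y\le0]=\Phi(|k|/\sqrt u)$. For $k\ge0$, applying this at $\bar\xi$ gives $1-J_\beta(\xi)/V_\beta(\xi)=J_\beta(\bar\xi)/V_\beta(\bar\xi)\ge\frac12$.
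\end{proof}

For $\alpha\ge2$, formula (\ref{eq:heat}) now becomes
\begin{equation}\label{eq:W}
A_\alpha'(u)=Nq^2e^uW(u),\qquad W(u)\eqdef(1-q)^\gamma\,V_\gamma(-\ell+\tfrac32u).
\end{equation}
The corresponding value of $k$ in Lemma~\ref{lem:reflect} is
\begin{equation}\label{eq:k}
k(u)\eqdef\tfrac12(\alpha+1)u-\ell,\qquad\text{and it satisfies}\qquad x^2e^ue^{\gamma k(u)}=x^\alpha e^{Nu}.
\end{equation}
It changes sign at $u_*\eqdef2\ell/(\alpha+1)$. The condition $t\le u_*$ is the same as $\alpha\le\alpha_*$.

\subsection{Closed-Form Bound}\label{ss:closed}

We bound $m$ by a tangent parabola, in the manner of Jaakkola and Jordan~\cite{JJ}. By Lemma~\ref{lem:reflect} the parabola has to dominate $m$ only on a half-line, which keeps its curvature small enough all the way to $u_*$.

\begin{lem}\label{lem:key}
Let $\gamma,u,a>0$ and $0<v\le1$ satisfy $\gamma u\le2av$. Put $p=m'(-a)$ and $r=v/\sqrt2$. Then
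\[
V_\gamma(-a)\le\frac1{1-\frac34v}\exp\Bigl(\gamma m(-a)+\frac{\gamma^2up^2}{2(1-r)}\Bigr).
\]
\end{lem}
\begin{proof}
Let $\kappa(a)=m(0)-m(-a)-am'(-a)$. Then $\kappa(0)=0$ and
\[
\kappa'(a)=\frac a{4\cosh^2(a/2)}\le\frac a{4(1+a^2/8)^2},\qquad\text{so}\qquad\frac{\kappa(a)}{a^2}\le\frac1{8+a^2}\le\frac1{4\sqrt2\,a}.
\]
By Taylor's formula, $m(-a+\zeta)-m(-a)-p\zeta=\zeta^2\int_0^1(1-w)m''(-a+w\zeta)\ud w$. Since $m''$ increases on $(-\infty,0]$, among $\zeta\le a$ the integral is largest at $\zeta=a$, where it equals $\kappa(a)/a^2$. Using $\gamma\le2av/u$, we obtain
\[
\gamma m(-a+\zeta)\le\gamma m(-a)+\gamma p\zeta+\frac{r\zeta^2}{2u}\qquad(\zeta\le a).
\]
Let $\zeta\sim\calN(0,u)$ and $z=a\sqrt{(1-r)/u}$. Completing the square,
\begin{equation}\label{eq:gauss}
\E\Bigl[e^{\gamma p\zeta+\frac{r\zeta^2}{2u}}\mathbf 1_{\zeta\le a}\Bigr]=\frac1{\sqrt{1-r}}\exp\Bigl(\frac{\gamma^2up^2}{2(1-r)}\Bigr)\,\Phi\Bigl(z-\gamma p\sqrt{\tfrac u{1-r}}\Bigr),
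\end{equation}
and the last factor is at most $\Phi(z)$. This bounds $J_\gamma(-a)$.

To pass to $V_\gamma(-a)$, note that $k=-a+\gamma u/2\le-(1-v)a$. Hence $|k|/\sqrt u\ge\theta z$, where $\theta=(1-v)/\sqrt{1-r}\in[0,1]$. By Lemma~\ref{lem:reflect} and concavity of $\Phi$ on $[0,\infty)$,
\[
\frac{J_\gamma(-a)}{V_\gamma(-a)}\ge\Phi(\theta z)\ge\frac{1-\theta}2+\theta\,\Phi(z)\ge\frac{1+\theta}2\,\Phi(z).
\]
The claimed bound therefore holds with the prefactor $2/((1+\theta)\sqrt{1-r})=2/(\sqrt{1-r}+1-v)$. Finally, $r\le\frac34v\le v-v^2/4$ implies $\sqrt{1-r}\ge1-v/2$.
\end{proof}

We will need three elementary inequalities.

\begin{lem}\label{lem:elem}
For $a\ge0$ we have $a\,m(-a)\le\frac13$ and $a\,m'(-a)\le\frac27$. For $0\le v\le1$,
\[
E(v)\eqdef v+\frac5{12}\cdot\frac{v^2}{1-v/\sqrt2}\le\ln\frac{1-\frac34v}{(1-\frac78v)^2}.
\]
\end{lem}
\begin{proof}
From $\ln(1+w)\le w/\sqrt{1+w}$ and $e^w\ge ew$ we get $m(-a)^{-2}\ge e^{2a}+e^a\ge\frac54e^2a^2\ge9a^2$. The second claim holds because the minimum of $1+e^a-\frac72a$ is $\frac92-\frac72\ln\frac72>0$.

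For the third claim we compare Taylor coefficients in $v$. The constant and linear terms agree. For $n\ge2$ we need
\[
g_n\eqdef\frac{(7\sqrt2/8)^n}n\Bigl(2-\bigl(\tfrac67\bigr)^n\Bigr)\ge\frac56 .
\]
Direct evaluation gives $g_2>0.96$, $g_3>0.86$, $g_4>0.85$, and $g_5>0.89$. For $n\ge5$ both factors of $g_n$ increase, since $7\sqrt2/8>6/5$.
\end{proof}

\begin{lem}\label{lem:below}
Let $\alpha>2$ and $\Gamma(u)\eqdef Nq^2(e^u-1)/(1-\frac78u/u_*)$. Then $A_\alpha(u)\le e^{\Gamma(u)}$ for $0\le u\le u_*$. Moreover, $W(u_*)\le18e^{\Gamma(u_*)}$.
\end{lem}
\begin{proof}
Fix $0<u\le u_*$ and put
\[
v=\frac u{u_*},\quad\rho=\frac78v,\quad r=\frac v{\sqrt2},\quad a=\ell-\frac32u,\quad p=m'(-a),\quad\psi=\frac{1-e^{-u}}u\in(0,1).
\]
Since $2av=(\alpha+1)u-3uv\ge\gamma u$, Lemma~\ref{lem:key} applies. It gives
\begin{equation}\label{eq:E12}
W(u)\le\frac{e^{\Gamma(u)+E_1+E_2}}{1-\frac34v},\qquad E_1\eqdef\gamma\bigl(m(-a)-m(-\ell)\bigr),\qquad E_2\eqdef\frac{\gamma^2up^2}{2(1-r)}-\Gamma(u).
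\end{equation}
We bound $E_1$ and $E_2$ using Lemma~\ref{lem:elem} and the inequality $1-e^{-cu}\le cu\psi$, valid for $c\ge1$.

Let $w=1-e^{-3u/2}$. By convexity in $w$,
\[
m(-a)-m(-\ell)=-\ln(1-pw)\le-w\ln(1-p)=w\,m(-a).
\]
Thus $E_1\le\frac32\gamma u\psi\,m(-a)\le3a\,m(-a)\,v\psi\le v\psi$.

Next, $N\ge\gamma^2/2$, $q\ge pe^{-3u/2}$, and $e^u-1\ge ue^{u/2}$. Consequently,
\begin{equation}\label{eq:E2}
E_2\le\frac{(\gamma up)^2}{2u}\Bigl(\frac1{1-r}-\frac{e^{-5u/2}}{1-\rho}\Bigr),\qquad\text{where}\quad\gamma up\le2apv\le\frac47v .
\end{equation}
As $\rho\ge r$, this yields $E_2\le\frac{20}{49}\psi v^2/(1-r)$. Since $\frac{20}{49}<\frac5{12}$, we conclude that $E_1+E_2\le\psi E(v)$.

We claim that
\[
\frac{e^{\psi E(v)}}{1-\frac34v}\le\frac1{1-\rho}+\frac{\psi\rho}{(1-\rho)^2}.
\]
Regard $\psi\in[0,1]$ as a free variable. The left-hand side is convex and the right-hand side is affine, so it suffices to check the endpoints. The case $\psi=0$ is immediate, and the case $\psi=1$ is Lemma~\ref{lem:elem}.

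The right-hand side of the claim equals $\Gamma'(u)/(Nq^2e^u)$. By (\ref{eq:W}) and (\ref{eq:E12}), $A_\alpha'\le(e^\Gamma)'$ on $(0,u_*]$. Both functions equal 1 at $u=0$, which proves the first statement.

At $u=u_*$ we have $v=1$, and the bracket in (\ref{eq:E2}) is $2+\sqrt2-8e^{-5u/2}$. This is at most $3u$, because the minimum of $3u+8e^{-5u/2}$ is $\frac65(1+\ln\frac{20}3)>3.47$. Hence $E_2\le\frac{24}{49}<\frac12$. Together with $E_1\le1$ and $4e^{3/2}<18$, inequality (\ref{eq:E12}) gives the second statement.
\end{proof}

We can now state the main bound.

\begin{thm}\label{thm:main}
Let $0<q<\frac12$, $\sigma>0$, and $\alpha>1$. Put $\tau=\min\{1,\frac{\alpha+1}{\alpha_*+1}\}$ and $s=\min\{\frac1{\sigma^2},\frac2{\alpha+1}\ln\frac{1-q}q\}$. Then SGM applied to a function of $\ell_2$-sensitivity 1 is $(\alpha,\eps)$-RDP with
\[
\eps=\frac{q^2\alpha\,(e^s-1)}{2(1-\frac78\tau)}+\frac1{\alpha-1}\ln\Bigl(1+18\Bigl(\frac q{1-q}\Bigr)^\alpha\bigl(e^{N/\sigma^2}-e^{Ns}\bigr)\Bigr),
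\]
where $N=\alpha(\alpha-1)/2$. For $\alpha\le\alpha_*$ the second term vanishes and the bound is (\ref{eq:intro}).
\end{thm}
\begin{proof}
Define $\Gamma$ as in Lemma~\ref{lem:below}. Since $s=\min\{t,u_*\}$ and $\tau=s/u_*$, we must show that
\[
A_\alpha(t)\le e^{\Gamma(s)}\bigl(1+18x^\alpha(e^{Nt}-e^{Ns})\bigr).
\]
This follows by integration once we know that $A_\alpha(s)\le e^{\Gamma(s)}$, and that $A_\alpha'(u)\le18e^{\Gamma(u_*)}Nx^\alpha e^{Nu}$ for $u\ge u_*$.

\paragraph{Case I: $\alpha\le2$.} Lemma~\ref{lem:mono}, applied with $s$ in place of $t$, gives $\ln A_\alpha(s)\le N\ln(1+q^2(e^s-1))\le\Gamma(s)$. Since $\gamma\le0$, we have $X_u^\gamma\le(qL_u)^\gamma$. So (\ref{eq:heat}) gives $A_\alpha'(u)\le Nq^\alpha\E L_u^\alpha=Nq^\alpha e^{Nu}$.

\paragraph{Case II: $\alpha>2$.} The bound on $A_\alpha(s)$ is Lemma~\ref{lem:below}. For $u\ge u_*$, Lemmas~\ref{lem:heat} and~\ref{lem:below} give
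\[
A_\alpha'(u)\le A_\alpha'(u_*)e^{N(u-u_*)}\le18e^{\Gamma(u_*)}Nq^2e^{u_*}e^{N(u-u_*)}.
\]
By (\ref{eq:k}), $q^2e^{u_*}\le x^2e^{u_*}=x^\alpha e^{Nu_*}$, which completes the proof.
\end{proof}

\begin{cor}
Under the hypotheses of~\cite[Theorem 11]{MTZ}, $\eps(\alpha)\le0.73\,q^2\alpha/\sigma^2$.
\end{cor}
\begin{proof}
The hypotheses include $q\le\frac15$, $\sigma\ge4$, and $\alpha\le\frac12\sigma^2\ln(1+\frac1{q(\alpha-1)})-2\ln\sigma$. For $\alpha\ge2$ they imply
\[
\frac{\alpha+1}{\alpha_*+1}\le\frac{\ln(1/q+1)}{4\ln(1/q-1)}\le\frac{\ln6}{4\ln4}<\frac13 .
\]
For $\alpha<2$ the same ratio is below $3/(32\ln4)<\frac13$. Now use (\ref{eq:intro}) and $e^t-1\le1.032\,t$ for $t\le\frac1{16}$.
\end{proof}

\subsection{Matching Bounds}\label{ss:tight}

Write $(\alpha-1)\hat\eps(\alpha)=Q(t)+T(t)$, where
\[
Q(u)\eqdef N\min\{q^2(e^u-1),q\},\qquad R(u)\eqdef x^\alpha(e^{Nu}-1),\qquad T(u)\eqdef\ln(1+R(u)).
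\]
For $u\le\ell$ we have $q^2e^u\le q$, so the minimum is attained by its first argument. We will also use
\[
h(u)\eqdef\tfrac12(\alpha-1)u-\ell,\qquad u_0\eqdef\frac{2\ell}{\alpha-1}.
\]
Here $h(u)$ is the value of $k$ when Lemma~\ref{lem:reflect} is applied to $A_\alpha(u)=(1-q)^\alpha V_\alpha(-\ell-u/2)$, and $u_0$ is its zero.

\begin{thm}\label{thm:tight}
For all $0<q<\frac12$, $\sigma>0$, and $\alpha\ge2$, we have $\frac1{10}\hat\eps(\alpha)\le\eps(\alpha)\le18\,\hat\eps(\alpha)$.
\end{thm}
\begin{proof}
In Theorem~\ref{thm:main} we have $s\le\min\{t,\ell\}$, so $\ln A_\alpha(t)\le8Q(t)+\ln(1+18R(t))\le18(Q(t)+T(t))$.

Lemma~\ref{lem:mono} and the inequality $\ln(1+w)\ge\frac34w$ on $[0,\frac12]$ give $\ln A_\alpha\ge\frac34Q$. Since $\frac43+8<10$, it remains to show that $\ln A_\alpha\ge T/8$.

Let $u\le u_0$. By (\ref{eq:W}), (\ref{eq:k}), Lemma~\ref{lem:reflect}, and monotonicity of $V_\gamma$,
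\[
A_\alpha'(u)=Nq^\alpha e^{Nu}\,V_\gamma\bigl(\ell-(\alpha-\tfrac12)u\bigr)\ge Nq^\alpha e^{Nu}\,V_\gamma(-\ell-\tfrac u2)=(1-q)^2R'(u)\,\E X_u^\gamma .
\]
We have $\E X_u^\gamma\ge1-q$, by Jensen's inequality if $\gamma\ge1$ and by $X_u\ge1-q$ otherwise. Thus $A_\alpha\ge1+R/8$ on $[0,u_0]$, and $\ln A_\alpha\ge T/8$ there.

Let $u\ge u_0$, so that $h(u)\ge0$. By the last statement of Lemma~\ref{lem:reflect}, the event $xL_u\ge1$ has probability at least $\frac12$ under $\E_\alpha$. On this event $P_u\ge\frac12$. Hence (\ref{eq:logder}) gives $(\ln A_\alpha)'\ge N/8$, while $T'\le N$ because $x<1$.
\end{proof}

To remove the constant factor we need a two-sided counterpart of Lemma~\ref{lem:key}.

\begin{lem}\label{lem:peaks}
Fix $0<\eta\le\frac14$, and let $a$ be sufficiently large in terms of $\eta$. Let $\gamma\ge1$ and $u>0$ satisfy $k\eqdef\gamma u/2-a\le0$. Put $p=m'(-a)$ and $\delta=ae^{-(1-3\eta)a}+e^{-\eta^2a^2/(4u)}$. Then
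\[
\ln V_\gamma(-a)=m(\gamma k)+\gamma m(-a)+\tfrac12\gamma^2up^2+O(\delta)\,(1+\gamma^2up^2).
\]
\end{lem}
\begin{proof}
Since $u\le\gamma u\le2a$, the quantity $\delta$ is small. For $b\in[(1-2\eta)a,a]$ let $H(b)=\frac12\gamma^2u\,m'(-b)^2$. We first show that
\begin{equation}\label{eq:J}
\ln J_\gamma(-b)=\gamma m(-b)+H(b)+O(\delta)(1+H(b)).
\end{equation}
Write $Y=-b+\zeta$ with $\zeta\sim\calN(0,u)$. Replacing $m$ by its tangent line at $-b$ gives
\[
J_\gamma(-b)\ge e^{\gamma m(-b)+H(b)}\,\Phi\bigl((b-\gamma u\,m'(-b))/\sqrt u\bigr).
\]
The last factor is at least $\Phi(\eta a/\sqrt u)\ge1-\delta$.

For the upper bound, split at $\zeta=\eta a$. For $\zeta\le\eta a$ we have $m''\le e^{-(1-3\eta)a}$ between $-b$ and $Y$. Put $r=\gamma ue^{-(1-3\eta)a}\le2\delta$. As in (\ref{eq:gauss}), this range contributes at most $(1-r)^{-1/2}e^{\gamma m(-b)+H(b)/(1-r)}$, a quantity that exceeds 1. The range $\eta a<\zeta\le b$ contributes at most $2^\gamma e^{-\eta^2a^2/(2u)}\le\delta$, because $\gamma\le2a/u$ and $a$ is large. This proves (\ref{eq:J}).

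It remains to show that $\ln\bigl(V_\gamma(-a)/J_\gamma(-a)\bigr)=m(\gamma k)+O(\delta)(1+H(a))$.

\paragraph{Case I: $|k|\le\eta a$.} Lemma~\ref{lem:reflect} gives $V_\gamma(-a)=J_\gamma(-a)+e^{\gamma k}J_\gamma(-b)$ with $b=a-2|k|\ge(1-2\eta)a$. On $[b,a]$ the functions $\gamma m(-\,\cdot\,)$ and $H$ have derivatives $O(\gamma\delta)$. By (\ref{eq:J}),
\[
\ln\frac{V_\gamma(-a)}{J_\gamma(-a)}=m\bigl((1+O(\delta))\gamma k+O(\delta)(1+H(a))\bigr).
\]
The claim follows because $m$ is 1-Lipschitz and $m((1+O(\delta))y)=m(y)+O(\delta)$ uniformly in $y\le0$. The latter holds since $|y|e^{y/2}$ is bounded for $y\le0$.

\paragraph{Case II: $|k|>\eta a$.} Lemma~\ref{lem:reflect} gives $1\le V_\gamma(-a)/J_\gamma(-a)\le1/(1-\delta)$, so it suffices to check that $e^{\gamma k}\le\delta$. If $|k|\ge(1-\eta)a$, this follows from $\gamma\ge1$. Otherwise $\gamma u=2(a-|k|)\ge2\eta a$, and so $\gamma|k|\ge2\eta^2a^2/u$.
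\end{proof}

\begin{thm}\label{thm:asymp}
Let $0<q<\frac12$.
\begin{enumerate}
\item[(a)] Uniformly over all $\alpha\ge3$ and $\sigma>0$, we have $\eps(\alpha)=(1+O(q^{1/512}))\,\hat\eps(\alpha)$.
\item[(b)] Fix $\sigma_0>0$ and $0<c<1$. Uniformly over $\alpha\ge3$ and $\sigma\ge\sigma_0$, we have $\eps(\alpha)=(1+O(q^c))\,\hat\eps(\alpha)$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\eta=\frac14$ and $\Delta=q^{1/512}$ for (a), and $\eta=\frac{1-c}4$ and $\Delta=q^c$ for (b). In both cases $\ell^2q=O(\Delta)$. By Theorem~\ref{thm:tight} we may assume that $q$ is small.

\paragraph{Case I: $t\le u_0$.} Let $0<u\le t$. Then $u\le\ell$ and $\gamma u\le2\ell$. Put
\[
a=|k(u)|+\tfrac12\gamma u=\max\{\ell-\tfrac32u,\ (\alpha-\tfrac12)u-\ell\}.
\]
Since $(\alpha-1)u\le2\ell$, we have $|a-\ell|\le\frac32u$. As a function of $u$, the value $a$ is smallest at $u_*$, so $a\ge\gamma\ell/(\alpha+1)\ge\ell/4$.

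The error $\delta$ of Lemma~\ref{lem:peaks} is $O(\Delta)$. In (a), this is because $u\le2a$ gives $\delta=O(e^{-a/128})$. In (b), it is because $u=O(1)$ and $a=\ell+O(1)$ give $\delta=O(\ell q^{1-3\eta})$. Likewise $\ell\omega=O(\Delta)$, where $\omega\eqdef e^{-\min\{a,\ell\}}$.

By Lemma~\ref{lem:reflect}, $V_\gamma(-\ell+\frac32u)$ equals $V_\gamma(-a)$ if $k(u)\le0$, and $e^{\gamma k(u)}V_\gamma(-a)$ otherwise. Since $y+m(-y)=m(y)$, Lemma~\ref{lem:peaks} gives in either case
\[
\ln W(u)=m(\gamma k(u))+\gamma\bigl(m(-a)-m(-\ell)\bigr)+\tfrac12\gamma^2up^2+O(\Delta)(1+\gamma^2up^2),
\]
where $p=m'(-a)$. By the mean value theorem,
\[
\gamma\,|m(-a)-m(-\ell)|\le\tfrac32\gamma u\,\omega=O(\Delta),\qquad\gamma^2u\,|p^2-q^2|\le3(\gamma u\,\omega)^2=O(\Delta).
\]
Furthermore,
\[
0\le Q(u)-\tfrac12\gamma^2uq^2\le\tfrac12Nu^2q^2e^u+(\tfrac32\gamma+1)uq^2=O(\ell^2q).
\]
Hence $W=(1+O(\Delta))(1+e^{\gamma k})\,e^{(1+O(\Delta))Q}$. We have $Q'=Nq^2e^u$ and, by (\ref{eq:k}), $Q'e^{\gamma k}=(1-q)^2R'$. Therefore
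\[
A_\alpha'=(1+O(\Delta))\,(Q'+R')\,e^{(1+O(\Delta))Q}\qquad\text{on }(0,t].
\]
We compare $A_\alpha$ with $F_\lambda\eqdef e^{\lambda Q}(1+\lambda R)$, for which $F_\lambda(0)=1$ and
\[
F_\lambda'=\lambda e^{\lambda Q}(Q'+R'+\lambda Q'R),\qquad0\le Q'R\le qNR\le qR'.
\]
For a large enough constant $K$ we get $F_{1-K\Delta}'\le A_\alpha'\le F_{1+K\Delta}'$. Integrate and take logarithms. Since $\ln(1+\lambda R)$ lies between $T$ and $\lambda T$, we obtain $\ln A_\alpha(t)=(1+O(\Delta))(Q(t)+T(t))$.

\paragraph{Case II: $t>u_0$.} Let $h=h(t)>0$ and $\bar q=m'(-\ell-2h)$, so that $qe^{-2h}\le\bar q\le q$. We mark by a bar all quantities computed at the sampling rate $\bar q$. Lemma~\ref{lem:reflect} with $\beta=\alpha$ gives the exact relation
\begin{equation}\label{eq:dual}
A_\alpha(t)=\Bigl(\frac{1-q}{1-\bar q}\Bigr)^\alpha e^{\alpha h}\,\bar A_\alpha(t).
\end{equation}
Here $0\le\ln\frac{1-\bar q}{1-q}=m(-\ell)-m(-\ell-2h)\le2qh$. Also $\bar h(t)=-h<0$, so Case I applies to $\bar q$. Thus
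\[
\ln A_\alpha(t)=(1+O(\Delta))\bigl(\alpha h+\bar T(t)+\bar Q(t)\bigr).
\]
We have $T(t)=\ln(1+e^{\alpha h}-x^\alpha)$ and $\bar T(t)=\ln(1+e^{-\alpha h}-\bar x^\alpha)$. For small $q$ it follows that $T(t)\ge\max\{\alpha h,\frac12\}$ and $\alpha h+\bar T(t)=(1+O(q))T(t)$.

Finally, $Q$ is $2qN$-Lipschitz and $N(t-u_0)=\alpha h$. Also $u_0\le\ell$, so $Q(u_0)\le Nu_0q^2e^{u_0}\le\alpha\ell q$. Consequently,
\[
0\le Q(t)-\bar Q(t)\le\bigl(Q(t)-Q(u_0)\bigr)+\bigl(Q(u_0)-\bar Q(u_0)\bigr)\le2q\alpha h+(1-e^{-4h})\,\alpha\ell q=O(\ell q)\,T(t).
\]
Together these estimates give $\ln A_\alpha(t)=(1+O(\Delta))(Q(t)+T(t))$.
\end{proof}

We conclude by locating the end of quadratic amplification.

\begin{cor}\label{cor:sharp}
Let $q\to0$.
\begin{enumerate}
\item[(a)] Fix $\sigma_0>0$. Uniformly over $\sigma\ge\sigma_0$ and $1<\alpha\le\alpha_*$,
\[
\eps(\alpha)=\bigl(1+O(\ln^{-2}(1/q))\bigr)\cdot\tfrac12q^2\alpha\,(e^{1/\sigma^2}-1).
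\]
\item[(b)] Fix $\sigma>0$ and $d>0$. Then $\eps(\alpha)/(q^2\alpha)\to\infty$ uniformly over $\alpha\ge\alpha_*+d$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) For small $q$ we have $t\le\ell$ and $\alpha_*\ge3$. The lower bound is (\ref{eq:lower}). For the upper bound we may assume $\alpha\ge3$, by Lemma~\ref{lem:mono}. By Theorem~\ref{thm:asymp} it then suffices to show that $R(t)=O(\ell^{-2})Q(t)$.

If $(\alpha+1)t\le\ell$, then $\gamma k(u)\le-\ell/2$ for $u\le t$, and so $R'\le4e^{-\ell/2}Q'$ on $[0,t]$. Otherwise $Nt\ge\frac3{16}(\alpha+1)^2t\ge\frac3{16}\ell^2\sigma_0^2$, so $Q(t)=\Omega(q^2\ell^2)$. In this case (\ref{eq:k}) and $k(t)\le0$ give $R(t)\le x^2e^t=O(q^2)$.

(b) By Lemma~\ref{lem:mono} it suffices to take $\alpha=\alpha_*+d$. Then $k(t)=dt/2$ and $\gamma k(t)=d\ell+O(1)$, so (\ref{eq:k}) gives $R(t)=\Theta(q^{2-d})$. By Theorem~\ref{thm:tight}, $\eps(\alpha)/(q^2\alpha)\ge T(t)/(20Nq^2)$. This tends to infinity because $N=O(\ell^2)$.
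\end{proof}

\section{Discussion}

A mechanism satisfies $(\rho,\omega)$-truncated concentrated differential privacy (tCDP)~\cite{tCDP} if it is $(\alpha,\rho\alpha)$-RDP for all $1<\alpha<\omega$. By Lemma~\ref{lem:mono}, the best $\rho$ for SGM is exactly $\eps(\omega)/\omega$. For this mechanism, then, tCDP and RDP at a single order are the same guarantee, and each of our results is also a statement about tCDP. The upper bounds also carry over to fixed-size minibatches under add/remove adjacency, which Birrell et al.~\cite[Theorem 3.1]{BEBP} reduce to the same divergence with $\sigma/2$ in place of $\sigma$. Replace-one adjacency has a different worst case, recently characterized by Bok~\cite{Bok}, and is not covered here.

The shape of (\ref{eq:hat}) has a familiar interpretation. For integer $\alpha$, the binomial formula of~\cite{MTZ,ZW} reads $A_\alpha(t)=\E\,e^{tK(K-1)/2}$ with $K\sim\mathrm{Bin}(\alpha,q)$. Up to normalization, this is the partition function of the Curie--Weiss model on $\alpha$ spins~\cite{Ellis}. The two terms of $\hat\eps$ correspond to its two phases, in which almost none or almost all of $\alpha$ independent samples contain the differing record. Identity (\ref{eq:dual}) is its spin-flip symmetry, extended to real $\alpha$.

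Some questions remain. We have not optimized the constants $\frac78$, $18$, and $10$, or the exponent $\frac1{512}$. For specific parameter values, the numerical procedure of~\cite{MTZ} is still the most accurate way to evaluate $\eps(\alpha)$. Theorem~\ref{thm:asymp} does not extend to $\alpha=2$, where the two terms of $\hat\eps$ count the same contribution twice. For $\alpha<3$, Corollary~\ref{cor:sharp} gives the exact asymptotics as long as $\sigma$ is bounded away from zero. We do not determine them when $\sigma\to0$ as well.

\begin{thebibliography}{99}\small
\bibitem{DP-DL} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{ACM CCS}, 2016.
\bibitem{BEBP} J.~Birrell, R.~Ebrahimi, R.~Behnia, and J.~Pacheco. Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. arXiv:2408.10456, 2024.
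\bibitem{Bok} J.~Bok. Can \renyi\ accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.
\bibitem{tCDP} M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke. Composable and versatile privacy via truncated CDP. In \emph{STOC}, 2018.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{Ellis} R.~S. Ellis. \emph{Entropy, Large Deviations, and Statistical Mechanics}. Springer, 1985.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans.\ Inform.\ Theory}, 51(4), 2005.
\bibitem{JJ} T.~S. Jaakkola and M.~I. Jordan. Bayesian parameter estimation via variational methods. \emph{Statistics and Computing}, 10, 2000.
\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J.\ Comput.}, 40(3), 2011.
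\bibitem{RDP} I.~Mironov. \renyi\ differential privacy. In \emph{IEEE CSF}, 2017.
\bibitem{MTZ} I.~Mironov, K.~Talwar, and L.~Zhang. \renyi\ differential privacy of the Sampled Gaussian Mechanism. arXiv:1908.10530, 2019.
\bibitem{Steinke} T.~Steinke. Composition of differential privacy \& privacy amplification by subsampling. arXiv:2210.00597, 2022.
\bibitem{WBK} Y.-X. Wang, B.~Balle, and S.~P. Kasiviswanathan. Subsampled \renyi\ differential privacy and analytical moments accountant. In \emph{AISTATS}, 2019.
\bibitem{ZW} Y.~Zhu and Y.-X. Wang. Poisson subsampled \renyi\ differential privacy. In \emph{ICML}, 2019.
\end{thebibliography}

\end{document}
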